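\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OM}{\Omega}
\newcommand{\A}{{\cal A}}
\newcommand{\Ad}{{\cal A}^\dagger}
\newcommand{\PP}{{\cal P}}
\newcommand{\arr}[4]{\left(\begin{array}{c|c} #1 & #2 \\ \hline #3 & #4 \end{array}\right)}

\title{Wishart and Anti-Wishart distributions\\ from translation invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the formula of Janik and Nowak for the
distribution of the elements of $\Ad\A$, where $\A$ is an $n\times k$
matrix with independent, identically distributed, centered Gaussian
entries, real or circular complex. The proof covers all $n$ and $k$,
including the singular Anti-Wishart case $n<k$, and it does not assume
the classical Wishart density. Its one nontrivial step shows that, for
square complex matrices, the image of Lebesgue measure under
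$X\mapsto X^\dagger X$ is translation invariant inside the cone of
positive definite matrices. This follows from the fact that the area of
a disc is linear in its squared radius. The same argument applies to
real matrices with the weight $|\det X|$.
\end{abstract}

\section{Introduction}

The matrix $\OM=\Ad\A$ of scalar products of $k$ random vectors with $n$
components has been a basic object of multivariate statistics since the
work of Wishart~\cite{WISHART}. In many applications there are more
vectors than components. This happens for some wireless channels with
several antennas~\cite{MALLIK}, in models of knowledge
networks~\cite{MZ} and for low rank kernels in machine
learning~\cite{OA}.

For Gaussian $\A$ and $n\geq k$, the Wishart case, $\OM$ has an ordinary
density. For $n<k$, the Anti-Wishart case, its first $n$ rows almost
surely determine the others. Janik and Nowak~\cite{JN} expressed the
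distribution in this case as a density for those rows multiplied by
delta functions of ratios of determinants. Following a method of
Fyodorov~\cite{FYODOROV}, they derived a recurrence relation from a
Fourier integral, and then solved it with a determinantal identity.
Yu and Zhang~\cite{YZ} treated real matrices by successive angular
integrations. Statisticians and engineers know the same distribution as
the singular Wishart or pseudo-Wishart
distribution~\cite{UHLIG,SRIVASTAVA,MALLIK}; see also~\cite{YRP}.

The shortest complete derivations known to us follow one of three
routes. The first finds the joint distribution of all entries of a
triangular factor $T$ of $\OM$, after Bartlett~\cite{BARTLETT}, and then
computes the Jacobian of $T\mapsto T^\dagger T$; the singular case is
written out in~\cite{OA}. The second builds the Wishart density one
column at a time from conditional Gaussian and gamma densities, as
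in~\cite{GS}; columns beyond the $n$-th can then be added by a linear
substitution. The third uses the transformations
$\OM\to g^\dagger\OM g$ and their Jacobians, together with the
uniqueness of invariant measures or of Laplace transforms
(see~\cite{EATON}, and~\cite{GI,HL} for singular measures).

In this paper we replace these computations by an additive symmetry.
For square complex matrices we show that the image of Lebesgue measure
under $X\mapsto X^\dagger X$ is invariant under a shift of {\em one
diagonal entry}. This takes a single integral over one complex number.
Unitary invariance supplies all other directions, so the image is
itself a multiple of Lebesgue measure. The distribution of the
off-diagonal entries is never computed. One linear substitution then
gives the Anti-Wishart formula.

Several ingredients are old. Splitting a column into its projection on
the preceding columns and a normal component is the basic step of
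Bartlett's decomposition. The block coordinates of section 4 are
standard, see e.g.~\cite{HL}. The flatness of the image measure is
equivalent to the case $n=k$ of the complex Wishart
density~\cite{GOODMAN}. The closest earlier idea that we know is due to
Richards~\cite{RICHARDS}, who showed that, under mild regularity
conditions, a random positive definite $m\times m$ matrix with a
lack-of-memory property is Wishart with $m+1$ degrees of freedom. There
the shift property is a hypothesis. Our contribution is to obtain a
shift property directly from the map $X\mapsto X^\dagger X$, before any
density is known, and to deduce the densities from it. We are not aware
of an earlier proof along these lines. None of the results just cited
is used below.

Section 2 fixes the notation and states the formulas. Translation
invariance is proved in section 3, and the Wishart and Anti-Wishart
distributions are deduced in section 4. Section 5 adds the
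normalization constants, which were left unspecified in~\cite{JN}.
After the conclusions, one appendix treats real matrices and another
recalls why a translation invariant measure is flat.

\section{The Wishart and Anti-Wishart ensembles}

Let $n,k\geq1$, and let the {\em complex} $n\times k$ matrix $\A$ have
the density
\begin{equation}
\label{e.gauss}
P(\A)=\pi^{-nk}\,e^{-\tr\Ad\A}.
\end{equation}
Symbols such as $d\A$ and $d\OM$ denote Lebesgue measure in the
independent real coordinates. For a hermitian matrix these are the
diagonal entries and the real and imaginary parts of the entries above
the diagonal. We write $S>0$ for positive definite and $S\geq0$ for
positive semidefinite matrices.

Our aim is to prove that the distribution of $\OM=\Ad\A$ is, for
$n\geq k$,
\begin{equation}
\label{e.w}
P_{n,k}(\OM)=C_{n,k}\,(\det\OM)^{n-k}\,e^{-\tr\OM}
\end{equation}
on the domain $\OM>0$, and, for $n<k$,
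\begin{equation}
\label{e.aw}
P_{n,k}(\OM)=C_{n,k}\,(\det\OM_{[n]})^{n-k}\,e^{-\tr\OM}
\prod_{l,m=n+1}^{k}\delta\left(\frac{\det\OM_{[n],lm}}{\det\OM_{[n]}}\right)
\end{equation}
on the domain $\OM_{[n]}>0$. Formula (\ref{e.aw}) is the main result
of~\cite{JN}, whose notation we keep: $\OM_{[n]}$ is the leading
$n\times n$ block, and $\OM_{[n],lm}$ is the submatrix with rows
$1,\dots,n,l$ and columns $1,\dots,n,m$. For $l<m$ the factors $(l,m)$
and $(m,l)$ have conjugate arguments, and together they stand for the
deltas of the real and imaginary parts. There are thus $(k-n)^2$ real
deltas.

All sets below are Borel, and test functions $F$ are nonnegative and
Borel, so integrals may be taken in any order. Matrices of less than
maximal rank form a null set in the space of matrices of a given size,
and we discard them when integrating over that space.

We use two facts of linear algebra. If $M$ is an invertible matrix and
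$Y$ has $q$ columns, then
\begin{equation}
\label{e.lin}
d(MY)=|\det M|^{2q}\,dY .
\end{equation}
If $S$ is invertible, block elimination gives
\begin{equation}
\label{e.schur}
\det\arr{S}{B}{B'}{D}=\det S\cdot\det(D-B'S^{-1}B),
\end{equation}
and a hermitian matrix of this form is positive definite exactly when
$S$ and $D-B^\dagger S^{-1}B$ are.

\section{Translation invariance}

Let $X$ range over the complex $n\times n$ matrices, and let $\PP$ be the
cone of positive definite $n\times n$ matrices. For $E\subset\PP$, with
indicator function $1_E$, put
\begin{equation}
\label{e.mu}
\mu(E)=\int dX\;1_E(X^\dagger X).
\end{equation}
This is finite for bounded $E$, since $\tr X^\dagger X$ is the squared
norm of $X$. We claim that
\begin{equation}
\label{e.shift}
\mu(E+H)=\mu(E)\qquad\mbox{for all $E\subset\PP$ and $H\geq0$.}
\end{equation}

First take $H=t\,ee^\dagger$, where $t\geq0$ and $e$ is the last basis
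vector. Fix the first $n-1$ columns of $X$, which span a hyperplane with
a unit normal $\nu$. Write the last column as $p+z\nu$, with $p$ in the
hyperplane and $z\in\mathbb{C}$. The number $z$ affects no scalar product
of columns except the squared length of the last one, so
\begin{equation}
\label{e.corner}
X^\dagger X=G+|z|^2\,ee^\dagger ,
\end{equation}
where $G$ is the value at $z=0$. Polar coordinates with $s=|z|^2$ give
\begin{equation}
\label{e.line}
\int d^2z\;1_E(G+|z|^2ee^\dagger)
=\pi\int_{-\infty}^{\infty}ds\;1_E(G+s\,ee^\dagger).
\end{equation}
We were free to include $s\leq0$, because $G$ is singular and hence
$G+s\,ee^\dagger\notin\PP$ for such $s$. Now replace $E$ by
$E+t\,ee^\dagger$, which also lies in $\PP$. On the right hand side this
only shifts $s$, so the integral is unchanged. Integration over $p$ and
then over the first $n-1$ columns proves (\ref{e.shift}) for this $H$.

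For unitary $U$ the map $X\to XU$ preserves $dX$, so
$\mu(U^\dagger EU)=\mu(E)$. Hence (\ref{e.shift}) holds for
$H=t\,vv^\dagger$ with any unit vector $v=Ue$. Every $H\geq0$ is a sum of
such matrices, and the claim follows.

By (\ref{e.shift}) we may measure any bounded set of hermitian matrices
by first moving it into $\PP$ with a large multiple of the identity.
The resulting measure is invariant under all translations, and is
therefore a multiple of Lebesgue measure (Appendix B recalls the
textbook argument). We have shown that
\begin{equation}
\label{e.flat}
\int dX\,F(X^\dagger X)=c_n\int_{S>0}dS\,F(S)
\end{equation}
with a constant $0<c_n<\infty$.

\section{Probability distributions of the matrix elements}

For $n=k$, formula (\ref{e.w}) is (\ref{e.flat}) with the Gaussian weight
inserted, and $C_{n,n}=\pi^{-n^2}c_n$. The other two cases arise from the
square one by removing or adding columns. They do not depend on each
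other.

Consider the Wishart case $n>k$. We regard $\A$ as the first $k$ columns
of a square Gaussian matrix $X$. Then $\OM$ is the leading block of
$S=X^\dagger X$, which has the density $C_{n,n}e^{-\tr S}$. Every $S>0$
can be written uniquely as
\begin{equation}
\label{e.block}
S=\arr{\OM}{\OM^{1/2}V}{V^\dagger\OM^{1/2}}{V^\dagger V+W},
\qquad \OM>0,\quad W>0,
\end{equation}
with $V$ an arbitrary $k\times(n-k)$ matrix. The lower block is a
translate of $W$, and (\ref{e.lin}) applies to the upper right block.
Thus
\begin{equation}
\label{e.factor}
e^{-\tr S}dS=(\det\OM)^{n-k}e^{-\tr\OM}d\OM\;\cdot\;
e^{-\tr V^\dagger V}dV\;\cdot\;e^{-\tr W}dW .
\end{equation}
The integrals over $V$ and $W$ are constants, which proves (\ref{e.w}).

\subsection*{The Anti-Wishart case}

For $n<k$ write $\A=(X\,|\,Y)$ with $X$ square and invertible, and set
$S=X^\dagger X$, $B=X^\dagger Y$. Since $XS^{-1}X^\dagger$ is the identity,
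$Y^\dagger Y=B^\dagger S^{-1}B$, and so
\begin{equation}
\label{e.rec}
\Ad\A=\OM(S,B)\equiv\arr{S}{B}{B^\dagger}{B^\dagger S^{-1}B}.
\end{equation}
At fixed $X$, (\ref{e.lin}) gives $dY=(\det S)^{n-k}dB$. After this
substitution $X$ enters only through $S$, and (\ref{e.flat}) yields
\begin{equation}
\label{e.main}
\int d\A\,F(\Ad\A)=c_n\int_{S>0}dS\int dB\;(\det S)^{n-k}\,F(\OM(S,B)).
\end{equation}

It remains to match the notation. For a hermitian matrix $\OM$ with
upper blocks $S>0$, $B$ and lower right block $D$, (\ref{e.schur}) gives
\begin{equation}
\label{e.ratio}
\frac{\det\OM_{[n],lm}}{\det\OM_{[n]}}=(D-B^\dagger S^{-1}B)_{l-n,\,m-n}.
\end{equation}
Integrating the deltas in (\ref{e.aw}) over $D$ therefore just sets
$\OM=\OM(S,B)$, with no extra factor. So (\ref{e.main}), with $F(\OM)$
replaced by $\pi^{-nk}e^{-\tr\OM}F(\OM)$, is precisely (\ref{e.aw}), with
$C_{n,k}=\pi^{-nk}c_n$. This completes the proof.

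Equation (\ref{e.rec}) is also the reconstruction rule of~\cite{JN}. It
recovers $\OM$ from its first $n$ rows for every fixed $\A$ whose first
$n$ columns are independent. Note too that (\ref{e.main}) contains no
Gaussian weight. If $\A$ has any density of the form $f(\Ad\A)$, then
(\ref{e.aw}) holds with $C_{n,k}e^{-\tr\OM}$ replaced by $c_nf(\OM)$. For
real matrices such extensions were given in~\cite{YZ,SRIVASTAVA}.

\section{Normalization constants}

The constants require no new matrix integral. Section 4 shows that
\begin{equation}
\label{e.crel}
C_{n,k}=\pi^{k(n-k)}\frac{C_{n,n}}{C_{n-k,n-k}}\quad(n>k),
\qquad
C_{n,k}=\pi^{-n(k-n)}C_{n,n}\quad(n<k).
\end{equation}
For $k=1$ the density (\ref{e.w}) is $C_{n,1}\,\omega^{n-1}e^{-\omega}$,
so $C_{n,1}=1/\Gamma(n)$. The first relation then reads
$C_{n,n}^{-1}=\pi^{n-1}\Gamma(n)\,C_{n-1,n-1}^{-1}$, with $C_{1,1}=1$.
This determines $C_{n,n}$, and (\ref{e.crel}) gives, in all cases,
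\begin{equation}
\label{e.const}
C_{n,k}^{-1}=\prod_{j=1}^{\min(n,k)}\pi^{k-j}\,\Gamma(n-j+1).
\end{equation}

\section{Conclusions}

We have derived the distribution of the elements of $\Ad\A$ in the
Gaussian ensemble, for all $n$ and $k$, from the shift invariance
(\ref{e.shift}). The proof of the Anti-Wishart formula consists of the
scalar integral (\ref{e.line}), unitary invariance, the uniqueness of
Lebesgue measure and the linear substitution $B=X^\dagger Y$. It needs no
induction on the size of the matrix, no integral transform and no
Jacobian of a matrix factorization.

The proof also accounts for each factor of (\ref{e.aw}). The square block
contributes a constant. Each of the $k-n$ further columns contributes
$(\det\OM_{[n]})^{-1}$. The delta functions record that those columns lie
in the span of the first $n$.

\appendix

\section*{Appendix A -- Real matrices}

Let $\A$ now be {\em real}, with density $\pi^{-nk/2}e^{-\tr\A^T\A}$.
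Hermitian and unitary matrices become symmetric and orthogonal ones, and
the exponent in (\ref{e.lin}) becomes $q$. In place of (\ref{e.mu}) we
take
\begin{equation}
\mu(E)=\int dX\,|\det X|\;1_E(X^TX).
\end{equation}
This measure is again finite on bounded sets, and the weight is invariant
under $X\to XU$. In the coordinates of section 3, $z$ is real and
$|\det X|=w|z|$, where $w$ depends only on the first $n-1$ columns.
Equation (\ref{e.line}) is replaced by
\begin{equation}
\int_{-\infty}^{\infty}dz\;w|z|\;1_E(G+z^2ee^T)
=w\int_{-\infty}^{\infty}ds\;1_E(G+s\,ee^T).
\end{equation}
The rest of section 3 is unchanged and shows that $\mu$ is a multiple of
Lebesgue measure. As $|\det X|=(\det X^TX)^{1/2}$, we get, with a new
constant $c_n$,
\begin{equation}
\int dX\,F(X^TX)=c_n\int_{S>0}dS\,(\det S)^{-1/2}F(S).
\end{equation}

This settles $n=k$. For $n>k$ the coordinates (\ref{e.block}) give
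$\det S=\det\OM\,\det W$ and $dS=(\det\OM)^{(n-k)/2}d\OM\,dV\,dW$. The
measure factorizes as in (\ref{e.factor}), and for $n\geq k$ we obtain
\begin{equation}
P_{n,k}(\OM)=C_{n,k}\,(\det\OM)^{\frac{n-k-1}{2}}\,e^{-\tr\OM},
\qquad\OM>0 .
\end{equation}
For $n<k$ we have $dY=(\det S)^{(n-k)/2}dB$, while (\ref{e.rec}) and
(\ref{e.ratio}) stay as they are. Hence, on the domain $\OM_{[n]}>0$,
\begin{equation}
P_{n,k}(\OM)=C_{n,k}\,(\det\OM_{[n]})^{\frac{n-k-1}{2}}\,e^{-\tr\OM}
\prod_{n<l\leq m\leq k}
\delta\left(\frac{\det\OM_{[n],lm}}{\det\OM_{[n]}}\right),
\end{equation}
with $(k-n)(k-n+1)/2$ deltas. The relations (\ref{e.crel}) hold with
$\sqrt\pi$ in place of $\pi$, and $C_{n,1}=1/\Gamma(n/2)$. Therefore
\begin{equation}
C_{n,k}^{-1}=\prod_{j=1}^{\min(n,k)}\pi^{\frac{k-j}{2}}\,
\Gamma\left(\frac{n-j+1}{2}\right).
\end{equation}

\section*{Appendix B -- Details of the passage from (\ref{e.shift}) to (\ref{e.flat})}

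Let $I$ be the identity matrix, and let $d$ be the real dimension of the
space of hermitian (or real symmetric) $n\times n$ matrices. For a
bounded set $E$ in this space choose $t$ with $E+tI\subset\PP$, and put
$\tilde\mu(E)=\mu(E+tI)$. By (\ref{e.shift}) the value does not depend on
$t$. So $\tilde\mu$ is finite and finitely additive, and it agrees with
$\mu$ on bounded subsets of $\PP$. Given any hermitian $H$, choose $s$
with $H+sI\geq0$. Then
\begin{equation}
\tilde\mu(E+H)=\mu\bigl((E+tI)+(H+sI)\bigr)=\mu(E+tI)=\tilde\mu(E).
\end{equation}

Let $c_n$ be the value of $\tilde\mu$ on the half-open unit cube. That cube
is a disjoint union of $2^{jd}$ translates of any half-open dyadic cube
of side $2^{-j}$, so each of these has mass $c_n2^{-jd}$. Every open subset
of $\PP$ is a countable disjoint union of such cubes. Thus $\mu$ and
$c_n\,dS$ agree on the open subsets of $\PP$. Both are finite on bounded
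sets, so they agree on all Borel subsets. Finally $c_n>0$, because $\mu$
is not zero.

\end{document}
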